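\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\title{A Short Proof of the Bound on Positively Scale-Invariant Flatness of ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yi et al.\ \cite{Yi} bounded the positively scale-invariant (PSI) flatness of a ReLU network in terms of the ratio of its largest basis path value to its smallest. Their proof first shows that small perturbations change no activation status, and then estimates a rational function for every non-basis path. We give a self-contained proof that needs neither part. After a rescaling, each weight is a single quotient, and one inequality carries the perturbation from each layer to the next. The resulting bound implies the original one, roughly halves the exponent of the ratio, and holds up to an explicit radius that does not depend on the data.
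\end{abstract}

\section{Introduction}

Flat minima of deep networks are often observed to generalize well \cite{Keskar}. For a ReLU neural network (NN), however, flatness in weight space can be changed by rescalings that leave the computed function intact \cite{Dinh}. Yi et al.\ \cite{Yi} therefore measure flatness in the coordinates given by the values of basis paths, which these rescalings preserve. Their main result, \cite[Theorem 5.1]{Yi}, bounds this PSI-flatness in terms of how unbalanced the basis path values are.

Because the theorem concerns paths, it is natural to prove it by writing the output as a sum over paths. That expansion is what makes the original proof long. It introduces activation indicators, which are discontinuous, and values of non-basis paths, which are rational functions of high degree.

We avoid the expansion. We write each weight as one quotient, bound the change in that quotient, and run the forward pass. The only inequalities needed for the ReLU function $\sigma$ are
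\begin{equation}\label{eq:relu}
|\sigma(z)|\le |z|,\qquad |\sigma(z')-\sigma(z)|\le |z'-z|,
\end{equation}
and they hold whether or not a node changes its activation status.

Section \ref{sec:old} states the original theorem, and Section \ref{sec:new} contains the complete new proof. Section \ref{sec:ex} shows by an example that the restriction on the radius cannot be removed.

\subsection{Related Work}

Path values were used for scale-invariant optimization by Neyshabur et al.\ \cite{PathSGD}. Basis paths and the skeleton method are due to Meng et al.\ \cite{GSGD}, and Zheng et al.\ \cite{Zheng} used them for capacity control. The observation that normalized weights are ratios of basis path values appears in the proof of \cite[Lemma 5.1]{Yi}, where the ratios are then multiplied along paths. We reprove it as Lemma \ref{lem:ratio}.

Layer-by-layer perturbation bounds are standard in weight space. Our Step 2 adapts the proof of Neyshabur, Bhojanapalli and Srebro \cite[Lemma 2]{NBS}. In path space, the closest result is that of Gonon et al.\ \cite{Gonon}. For two networks whose weights have the same signs, they bound the difference of the outputs by the $\ell_1$ distance between the vectors of all path values. Their theorem could replace the activation analysis in \cite{Yi}, but the non-basis paths would still have to be estimated.

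We know of no earlier proof of \cite[Theorem 5.1]{Yi} other than the original. Our contribution is to apply the layerwise argument directly to the ratios, arranged so that a single recursion suffices. No result from the papers above is invoked in the proof.

\section{Background}

\subsection{Basis Paths of ReLU NN}

Consider a network with $N$ weight matrices,
\[
f_w(x)=w_N\,\sigma(w_{N-1}\cdots\sigma(w_1x)\cdots),
\]
with $d_0$ inputs, $K$ outputs and $d_1$ nodes in each hidden layer. We take $N\ge2$ unless stated otherwise, and write $w_e$ for the weight of an edge $e$. A \emph{path} runs from an input node to an output node, and its \emph{value} is the product of its weights. To \emph{rescale} a hidden node is to multiply its incoming weights by some $c>0$ and divide its outgoing weights by $c$. This preserves $f_w$, all path values and all signs.

As in \cite{Yi}, the basis paths are those of the skeleton method \cite[Section 4.1]{GSGD}. For each $j\le d_1$, fix a path $s_j$ through the $j$-th node of every hidden layer. The edges of these paths are the \emph{skeleton} edges, and those outside the first layer are called \emph{free}. Every hidden node has exactly one incoming and one outgoing skeleton edge.

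\begin{definition}[Basis path]
For an edge $e$, let $p(e)$ be the path obtained by extending $e$ in both directions along skeleton edges. The paths $p(e)$ are the basis paths. Equivalently, they are the paths with at most one non-skeleton edge.
\end{definition}

Let $v=(v_p)$ be the vector of basis path values. Again as in \cite{Yi}, the signs of the free skeleton weights are fixed throughout. Every $v$ with all $v_{s_j}\ne0$ comes from a network: give the free skeleton weights absolute value $1$, choose the first weight of each $s_j$ to match $v_{s_j}$, and choose each non-skeleton weight $w_e$ to match $v_{p(e)}$. Lemma \ref{lem:ratio} shows that $v$ determines the function computed, which we denote by $f_v$.

\subsection{PSI-flatness}

Given training data $(x_i,y_i)_{i\le n}$ and a non-negative loss $l$, put $\hat l(v)=\frac1n\sum_i l(f_v(x_i),y_i)$. Let $B_2(v,\varepsilon)$ be the Euclidean ball of radius $\varepsilon$ around $v$, and set
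\[
\Delta_\varepsilon(v)=\max_{v'\in B_2(v,\varepsilon)}\hat l(v')-\hat l(v).
\]
The PSI-$\varepsilon$-flatness of \cite{Yi} is $\Delta_\varepsilon(v)/(1+\hat l(v))$, which is at most $\Delta_\varepsilon(v)$.

\section{Analysis of the Existing Bound}\label{sec:old}

We work under two assumptions. The second is that of \cite{Yi}. The first is weaker than theirs, which also bounds the inputs of all later layers.

\begin{assumption}\label{A1}
Every training input satisfies $\|x\|_2\le C$.
\end{assumption}

\begin{assumption}\label{A2}
For every training pair $(x,y)$ and all $v,v'$,
\[
|l(f_{v'}(x),y)-l(f_v(x),y)|\le C_L\|f_{v'}(x)-f_v(x)\|_2 .
\]
\end{assumption}

\begin{theorem}[Theorem 5.1 of Yi et al.]\label{thm:old}
Consider a network of depth $L$ with $d_L=K$ outputs and nonzero basis path values, and let Assumptions \ref{A1} and \ref{A2} hold. For all $\varepsilon$ below a positive threshold determined by $v$ and the data,
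\begin{equation}\label{eq:old}
\Delta_\varepsilon(v)\le 2CC_L\,d_0d_1^{L-1}d_L\Bigl(1+2^{\frac{3L+4}{2}}(L-1)d_1d_L\,\psi(v)\Bigr)\varepsilon,
\end{equation}
where
\[
\psi(v)=\max_{1\le s\le L}\varepsilon^{s-1}\frac{\max_p|v_p|^{2L+1-s}}{\min_p|v_p|^{2L}} .
\]
\end{theorem}

The depth can be read in two ways. The formula for $f_w$ and the path count in \cite{Yi} have $N=L$, whereas the statement there speaks of $L$ hidden layers, which would give $N=L+1$. We prove \eqref{eq:old} under both readings for all $L\ge2$.

The case $L=1$ is degenerate. If $N=L=1$, then $v$ lists the entries of $w_1$, so $\Delta_\varepsilon(v)\le CC_L\varepsilon$ by Cauchy--Schwarz and \eqref{eq:old} holds. If $L=1$ and $N=2$, then \eqref{eq:old} is false (Section \ref{sec:ex}).

The original proof has three parts. It expands the output over all paths. It finds, layer by layer, a data-dependent radius within which no activation status changes, assuming that no pre-activation is zero. Finally, it writes each non-basis path value as a product of $L+1$ basis values divided by a product of $L$ of them, and expands the perturbation into $2^{L+1}+2^L$ terms. The proof below uses none of these parts.

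\section{Upper Bound on PSI-flatness}\label{sec:new}

\begin{theorem}\label{thm:new}
Let Assumptions \ref{A1} and \ref{A2} hold, and put
\[
\mu=\min_j|v_{s_j}|>0,\qquad R=\frac{\max_p|v_p|}{\mu}\ge1 .
\]
Then, for $0<\varepsilon\le\mu/3$,
\begin{equation}\label{eq:new}
\Delta_\varepsilon(v)\le 3CC_L\sqrt{d_0}\,d_1^{N-1}K\,(2R)^N\varepsilon .
\end{equation}
In particular, Theorem \ref{thm:old} holds with threshold $\mu/3$ whenever $L\ge2$ and $N\in\{L,L+1\}$.
\end{theorem}

The ratio enters \eqref{eq:new} with exponent $N$ in place of $2L$, and only the $d_1$ paths $s_j$ occur in its denominator. Thus the other basis paths may have small or zero values without harming the bound.

We first express the network in terms of its basis path values.

\begin{lemma}\label{lem:ratio}
Let $w$ have basis path values $u$, with all $u_{s_j}\neq0$. For any $\mu>0$ we have $f_w(x)=f_A(\mu x)$, where $A$ is the network with weights
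\[
A_e=\begin{cases}
\pm\, u_{p(e)}/\mu & \text{if $e$ leaves an input node},\\
\pm\, u_{p(e)}/u_{s_j} & \text{if $e$ leaves the $j$-th node of a hidden layer}.
\end{cases}
\]
The signs $\pm$ depend only on $e$ and the fixed signs of the free skeleton weights.
\end{lemma}

\noindent\textbf{Proof.}
Going from the last hidden layer to the first, rescale each node so that its outgoing skeleton weight becomes $\pm1$. No step disturbs a weight normalized earlier, so all free skeleton weights end up equal to $\pm1$.

If $e$ leaves an input node, the other edges of $p(e)$ are free, so $u_{p(e)}=\pm w_e$. In particular, the first edge of $s_j$ has weight $\pm u_{s_j}$. If $e$ leaves the $j$-th node of a hidden layer, then $p(e)$ consists of that first edge, the edge $e$, and free edges. Hence $u_{p(e)}=\pm u_{s_j}w_e$. Finally, $w_1x=(w_1/\mu)(\mu x)$. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:new}.}
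Fix $v'\in B_2(v,\varepsilon)$ and a training input $x$, and put $t=3\varepsilon/\mu\le1$. Let $A$ and $A'$ be the networks of Lemma \ref{lem:ratio} for $v$ and $v'$, both formed with the same $\mu$.

\medskip
\noindent\textbf{Step 1: one weight.}
Up to a common sign, $A_e=a/b$ and $A'_e=a'/b'$, where $|a|\le R\mu$, $|b|\ge\mu$ and $|a'-a|,|b'-b|\le\varepsilon$. Thus $|A_e|\le R$ and $|b'|\ge2\mu/3$, and
\[
|A'_e-A_e|=\frac{\bigl|(a'-a)-\frac ab(b'-b)\bigr|}{|b'|}
\le\frac{(1+R)\varepsilon}{2\mu/3}\le tR .
\]
In particular, $|A'_e|\le2R$.

\medskip
\noindent\textbf{Step 2: one layer.}
Let $h_k$ and $h'_k$ be the outputs of layer $k$ of $A$ and $A'$ on the input $h_0=h'_0=\mu x$, so that $h_N=f_v(x)$ and $h'_N=f_{v'}(x)$. Define
\[
S_k=t\|h_k\|_1+\|h'_k-h_k\|_1 .
\]
Take a node of layer $k+1$, with incoming weight vectors $\alpha$ in $A$ and $\alpha'$ in $A'$. By \eqref{eq:relu}, which also holds for the identity map at the output layer, its contribution to $S_{k+1}$ is at most
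\begin{align*}
t|\alpha\cdot h_k|+|\alpha'\cdot h'_k-\alpha\cdot h_k|
&\le t|\alpha\cdot h_k|+|(\alpha'-\alpha)\cdot h_k|+|\alpha'\cdot(h'_k-h_k)|\\
&\le tR\|h_k\|_1+tR\|h_k\|_1+2R\|h'_k-h_k\|_1\\
&=2R\,S_k .
\end{align*}
So $S_{k+1}$ is at most $2RS_k$ times the width of layer $k+1$. Since $S_0=3\varepsilon\|x\|_1\le3\varepsilon\sqrt{d_0}\,C$, we obtain
\[
\|f_{v'}(x)-f_v(x)\|_2\le S_N\le 3C\sqrt{d_0}\,d_1^{N-1}K\,(2R)^N\varepsilon .
\]
Applying Assumption \ref{A2} and averaging over the data gives \eqref{eq:new}.

\medskip
\noindent\textbf{Step 3: the constants.}
Let $L\ge2$ and $N\le L+1$. The term $s=1$ in $\psi$ gives $R^N\le R^{2L}\le\psi(v)$. Moreover,
\[
3\cdot2^N\le2\cdot2^{\frac{3L+4}{2}},\qquad
\sqrt{d_0}\,d_1^{N-1}K\le(L-1)\,d_0d_1^{L}d_L^2 .
\]
Multiplying these three inequalities shows that the right side of \eqref{eq:new} is at most the term of \eqref{eq:old} containing $\psi(v)$. \hfill$\blacksquare$

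\section{Loss Landscape of a Small Network}\label{sec:ex}

This section concerns the range of the theorem and is not needed for its proof. Take the network of \cite[Figure 1]{Yi}, with two inputs, one hidden node and two outputs. Let $v_1,v_2,v_3$ be the values of the paths with (input, output) equal to $(1,1)$, $(1,2)$, $(2,1)$. The first is the skeleton path, and we set its free weight to $1$. At $x=(0,1)$,
\[
f_v(x)=\sigma(v_3)\,\bigl(1,\;v_2/v_1\bigr).
\]
Choose $v=(\mu,1,1)$ with $0<\mu<1$, the single training pair $(x,f_v(x))$, and $l(z,y)=\|z-y\|_2$. Then $v$ is a global minimum, the input of each layer has norm $C=1$, $C_L=1$, and $R=1/\mu$. For $\varepsilon<\mu$, the point $v'=(\mu-\varepsilon,1,1)$ gives
\begin{equation}\label{eq:ex}
\Delta_\varepsilon(v)\ge\frac1{\mu-\varepsilon}-\frac1\mu\ge R^2\varepsilon .
\end{equation}

First, \eqref{eq:ex} shows that the exponent of $R$ in \eqref{eq:new} is sharp for $N=2$. It also refutes \eqref{eq:old} for $L=1$, $N=2$: that bound equals $8\varepsilon$ here, and fails when $R\ge3$.

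Second, $\Delta_\varepsilon(v)\to\infty$ as $\varepsilon\uparrow\mu$, although the hidden node stays active on the whole ball. So preserving the activation status is not by itself a sufficient condition on $\varepsilon$, and the threshold $\mu/3$ cannot in general be raised to $\mu$.

A restriction of this kind is implicit in \cite{Yi}. The appendix there uses $|b+\delta|\ge\sqrt{(b^2+\delta^2)/2}$ for the denominators $b=v_{s_j}$. For $\delta=-\theta b$ with $0\le\theta\le1$, this holds only when $\theta\le2-\sqrt3<1/3$. Our range $\varepsilon\le\mu/3$ therefore contains every radius at which that estimate is valid on the whole ball for all $j$.

\section{Conclusion}

The PSI-flatness bound of Yi et al.\ follows from one estimate for a quotient and one recursion over the layers. The argument involves no activation patterns and no non-basis paths. It gives a smaller bound under weaker assumptions, with the explicit radius $\mu/3$.

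\end{document}
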